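\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Finitely Many Springs and Fans Solve the Planar Michell Problem for Point Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Abstract}
Let $N$ point forces in the plane be in equilibrium. Michell's problem asks for the system of stretched and compressed springs of least mass that balances them. A minimizer exists as a matrix-valued measure, but in general no finite system of straight springs attains the minimum. We prove that, when the truss may occupy the whole plane, some minimizer nevertheless has a finite description. It consists of at most $2N-3$ curved springs with ends at the loaded points, together with finitely many fans centered at the loaded points. The shapes and the forces are piecewise analytic, and the number of pieces is bounded in terms of the positions of the loaded points alone.

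Since Michell's paper of 1904 \cite{M}, exact solutions have been found by guessing a finite layout of fans and Hencky--Prandtl nets and then verifying its optimality \cite{H,LSG}. Even for three forces, the layouts are predicted numerically and classified case by case \cite{SL}. Bouchitt\'e, Gangbo, and Seppecher \cite{BGS} formulated the problem for measures and asked whether minimizers can be built from curves. Finite minimizers are known to exist when the load can be carried by tension alone \cite{BMMS}, and in the related problem of grillages \cite{BB}. For general trusses, \cite{BB} notes that even a geometric bound on the support is missing. Corners of finite planar minimizers were excluded in \cite{FHIR}, and varifolds were applied to the problem in \cite{C}. Yang \cite{Y} proved orthogonality at unloaded joints of finitely many springs, asked what a minimizer looks like, and conjectured that fans occur only at loaded points.

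We answer this question for point forces in the plane. First we show that every minimizer, apart from a purely stretched and a purely compressed truss which split off, is a superposition of curves that start at loaded points. Wherever such a curve bends, it rests on a fan centered at a loaded point, and its radius of curvature equals the length of the supporting curve. Then we select finitely many springs and show that only finitely many fans remain.

\section{Introduction}
Fix a set $A=\{a_1,\dots,a_N\}$ of $N\ge2$ \emph{loaded points} in $\R^2=\mathbb C$, and put $\Omega=\R^2\setminus A$. A system of forces
\[
\mathbf F=\sum_{i=1}^N\mathbf F_i\,\delta_{a_i}
\]
is in equilibrium if $\sum\mathbf F_i=0$ and $\sum a_i\wedge \mathbf F_i=0$. Such systems form a vector space of dimension $2N-3$.

Write $e(v)=(\nabla v+\nabla v^T)/2$ and $\xi^\perp=i\xi$. A \emph{truss} for $\mathbf F$ is a finite measure $\sigma$ with values in the symmetric $2\times2$ matrices such that
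\[
\int e(v):\sigma=\sum_i\mathbf F_i\cdot v(a_i)\qquad\text{for all }v\in C_c^\infty(\R^2;\R^2).
\]
Its \emph{mass} $\M(\sigma)$ is its total variation for the norm $|\lambda_1|+|\lambda_2|$, where $\lambda_1,\lambda_2$ are the eigenvalues. A truss of least mass exists \cite{BGS}, and we call it a \emph{minimizer}.

A truss has no atom in $A$. Conversely, a finite measure on $\Omega$ that is divergence free in $\Omega$ is a truss for some equilibrium system on $A$. To see this, test with linear fields cut off on small discs around the $a_i$, and with rigid motions cut off on large discs.

\subsection{Curved Springs}
Let $\gamma$ be a curve with arclength $s$, length $\ell(\gamma)$, unit tangent $\tau=e^{i\theta}$, and curvature $\kappa=\theta'$. Give it a sign $\eps$, equal to $+1$ if it is stretched and $-1$ if it is compressed. The \emph{spring} of unit force along $\gamma$ is
\[
[\gamma]=\eps\int\tau\otimes\tau\;\delta_{\gamma(s)}\,ds .
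\]
Integration by parts gives
\begin{equation}\label{eq:spring}
\int e(v):[\gamma]=\eps\,v\cdot\tau\Big|_{\rm start}^{\rm end}-\eps\int\kappa\,v\cdot\tau^\perp\,ds .
\end{equation}
So a spring needs support wherever it bends.

\subsection{An Example: The Wheel}
Take a stretched spring of unit force along a quarter of the unit circle. Along the radius of direction $\alpha$ put a compressed spring of force $d\alpha$. By \eqref{eq:spring} this is a truss for three forces, applied at the center and at the two ends of the arc. It is one of Michell's minimizers. The radius of curvature of the rim equals the length of a spoke. We will see that this relation survives when the spokes are themselves bent by other fans.

\subsection{Fans}
A \emph{patch} is a measure of the form
\[
\eps\int_I\int_J f\,\frac{\partial_pX\otimes\partial_pX}{|\partial_pX|}\;\delta_{X(\alpha,p)}\,dp\,d\alpha .
\]
Here $I,J$ are compact intervals. The position $X:I\times J\to\R^2$ and the force $f:I\times J\to[0,\infty)$ are restrictions of entire functions. The vectors $\partial_\alpha X$ and $\partial_pX$ are orthogonal, and they are nonzero wherever $X\notin A$.

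A \emph{fan centered at} $a\in A$ is a finite sum of patches with the same $I$ and $\eps$, such that for each $\alpha\in I$ the arcs $X(\alpha,\cdot)$, laid end to end, form a curve starting at $a$.

\subsection{The Structure Theorems}

\begin{theorem}\label{thm:main}
Every equilibrium system of forces on $A$ has a minimizer of the form
\[
\sigma=\sum_{k=1}^m c_k[\gamma_k]+\sum_{j=1}^n\Phi_j,\qquad m\le 2N-3,\quad c_k>0 .
\]
Each $\gamma_k$ is a piecewise analytic $C^{1,1}$ curve with both ends in $A$, and each $\Phi_j$ is a fan centered at a point of $A$. The total number of analytic arcs and patches is bounded by a constant depending only on $A$.

In particular, this minimizer has compact support, and it is a real analytic matrix field outside $A$ and finitely many analytic arcs.
\end{theorem}

A choice of minimizer is needed, since every positive semidefinite truss is a minimizer \cite[Theorem 2.2]{BMMS}, however irregular it is. For arbitrary minimizers we have the following.

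\begin{theorem}\label{thm:every}
Every minimizer for an equilibrium system on $A$ can be written, with additivity of mass, as
\[
\sigma=\sigma_1-\sigma_2+\int[\gamma]\,d\pi(\gamma).
\]
Here $\sigma_1,\sigma_2$ are positive semidefinite and divergence free in $\Omega$, and $\pi$ is a finite measure on a family of signed curves with the following properties.
\begin{itemize}
\item[(i)] Each curve is $C^{1,1}$ and consists of finitely many segments and analytic convex arcs. Its length and its number of pieces are bounded in terms of $A$.
\item[(ii)] Each curve starts in $A$, and ends either in $A$ or on a curve of the opposite sign. Curves of opposite signs are perpendicular wherever they meet in $\Omega$.
\item[(iii)] For each of the convex arcs there is an $a\in A$ such that, at almost every point of the arc, a curve of the opposite sign coming from $a$ ends. Its length is the radius of curvature of the arc at that point.
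\end{itemize}
\end{theorem}

Section \ref{sec:lines} produces the curves, and Section \ref{sec:curv} bounds their curvature. Section \ref{sec:fans} studies the polygons that they form, which gives analyticity and finiteness. Section \ref{sec:finite} selects the springs and treats the forces in the fans.

Several ideas are borrowed. For smooth nets, the invariant $R$ below and the equation for the radii of curvature are the classical relations of Hencky and Prandtl \cite{H,LSG}; here they have to be derived for a measure. Testing with second derivatives of the dual field comes from the regularity theory of plasticity due to Seregin and to Bensoussan and Frehse. See \cite{BF}, where it is used to study characteristics in a scalar model. We also use Smirnov's decomposition of currents \cite{Sm}, Fuglede's argument for convergence along almost every curve \cite{Fu}, and an uncountability argument modeled on Moore's triod theorem \cite{Mo}.

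\section{From Measures to Lines}\label{sec:lines}

\subsection{Set Up}
Let $\sigma$ be a minimizer. Diagonalizing its density, we write
\[
\sigma=\int\eps\,\tau\otimes\tau\;\delta_x\,dV(x,\tau),\qquad V=V^++V^- ,
\]
where $V^\pm$ are measures on $\Omega\times S^1$, invariant under $\tau\mapsto-\tau$, and $\eps=\pm1$ on $V^\pm$. Let $\mu^\pm$ be their projections to $\Omega$, and $\mu=\mu^++\mu^-$. Then $\M(\sigma)=\mu(\Omega)$ and
\begin{equation}\label{eq:equil}
\int\eps\,\tau\cdot\partial_\tau v\,dV=0\qquad\text{for all }v\in C^1_c(\Omega;\R^2).
\end{equation}
In this section $K$ denotes a compact subset of $\Omega$, and constants may depend on $K$ and $\sigma$.

\begin{lemma}\label{lem:dual}
There is a continuous $u:\R^2\to\R^2$ of polynomial growth, with $-I\le e(u)\le I$, such that $\int\zeta\,d\mu=-\int u\cdot\sigma\nabla\zeta$ for all $\zeta\in C_c^\infty(\Omega)$. It satisfies
\begin{equation}\label{eq:two}
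|(u(x)-u(y))\cdot(x-y)|\le|x-y|^2 .
\end{equation}
On each disc of radius $r$, after a rigid motion is subtracted,
\begin{equation}\label{eq:holder}
|u(x)-u(y)|\le Cr^{1/4}|x-y|^{3/4}
\end{equation}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
This is the duality of \cite{BGS}. By the Hahn--Banach theorem there are $u_k\in C_c^\infty$ with $-I\le e(u_k)\le I$ and $\int e(u_k):\sigma\to\M(\sigma)$. The nonnegative measures $\mu-e(u_k):\sigma$ tend to zero, so $\int\zeta\,d\mu=-\lim\int u_k\cdot\sigma\nabla\zeta$. The right side is unchanged when a rigid motion is added to $u_k$. Korn's inequality in $L^8$ and Morrey's inequality give \eqref{eq:holder} for $u_k$. After adding rigid motions, a subsequence therefore converges locally uniformly. The growth bound follows from \eqref{eq:holder} on dyadic discs.
\end{proof}

\subsection{Two Estimates}
For $0<t\le1$ let $u_t=e^{t\Delta}u$ and $E=e(u_t)$. Define the rotation $\omega_t$ by $\partial_\tau u_t=E\tau+\omega_t\tau^\perp$. Put
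\[
D=1-\eps\,\tau\cdot E\tau,\qquad q=2-\tr E,\qquad b=2-\eps\tr E .
\]
Then $0\le D\le b\le2+D$. Also $b=q$ on $V^+$ and $b=4-q$ on $V^-$. Derivatives are taken with $\tau$ fixed.

Since $|(I-\eps e(u))\tau|^2\le2(1-\eps\tau\cdot e(u)\tau)$, the Cauchy--Schwarz inequality for the heat kernel gives
\begin{equation}\label{eq:k1}
|\nabla E\,\tau|\le C\sqrt{D/t}.
\end{equation}
Let $0<\eta\le1/2$ and $L=\log(1/\eta)$. If $0\le h\le4$ and $h_t=e^{t\Delta}h$, then
\begin{equation}\label{eq:k2}
\sqrt t\,|\nabla h_t|\le C\min\{h_t^{3/4},\sqrt L\,(h_t+\eta)\},\qquad t|\partial_th_t|\le CL(h_t+\eta).
\end{equation}
These follow from H\"older's inequality and from cutting the kernel at radius $C\sqrt{Lt}$. We apply them to $\xi\cdot(I\pm e(u))\xi$ for fixed unit vectors $\xi$.

\begin{lemma}\label{lem:est}
For $0<t,T\le1$,
\[
\int_{K\times S^1} D\,dV\le Ct,\qquad
\frac1T\int_0^T\!\!\int_{K\times S^1}\frac{(2-b)_+}{(b+\eta)^2}|\partial_\tau b|^2\,dV\,dt\le CL^2 .
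\]
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $K$. By Lemma \ref{lem:dual},
\[
Y_0(t):=\int\zeta^2D\,dV=\int(u_t-u)\cdot\sigma\nabla\zeta^2 ,
\]
so $Y_0(0+)=0$. We have $\Delta u_t=2\dv E-\nabla\tr E$. Hence, by \eqref{eq:equil} and \eqref{eq:k1},
\[
Y_0'=2\int\dv E\cdot\sigma\nabla\zeta^2+\int\tr E\;\nabla^2\zeta^2:\sigma\le C\sqrt{Y_0/t}+C .
\]
This gives $Y_0\le Ct$.

By the symmetry $(\sigma,u)\mapsto(-\sigma,-u)$, it suffices to prove the second estimate on $V^+$. Put $B=x-u_t$ and $P=e(B)=I-E\ge0$, so that $q=\tr P$. Write $q'=\partial_\tau q$ and $y=\tau\cdot\dv P$. Then $\tau\cdot\Delta B=2y-q'$. Let $G$ be the heat kernel and $P_0=I-e(u)$. On $V^+$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sharp}
y^2\le D\int G(z)\frac{z\cdot P_0(x-z)z}{4t^2}\,dz
=D\Big(\dv\dv P+\frac q{2t}\Big)=D\Big(\partial_tq+\frac q{2t}\Big),
\end{equation}
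because $\dv\dv e(B)=\Delta\dv B$.

Let $g(q)=(2-q)_+(q+\eta)^{-2}$ and $f(q)=\int_q^\infty g$. Then
\[
f\le(q+\eta)g\le f+CL,\qquad f^2\le2g .
\]
Test \eqref{eq:equil} with $v=\zeta^2f(q)\Delta B$. On $V^-$, \eqref{eq:k2} gives
\[
|\tau\cdot\partial_\tau v|\le CL(2-q)_+/t\le CLD/t,
\]
so $V^-$ contributes at most $CL$. On $V^+$, by \eqref{eq:sharp},
\begin{align*}
\tau\cdot\partial_\tau v&=\zeta^2\big(f\partial_tD+gq'^2-2gq'y\big)+f(2y-q')\partial_\tau\zeta^2\\
&\ge\zeta^2\Big(\partial_t(fD)+g(q'-y)^2-\frac{gqD}{2t}\Big)+f(2y-q')\partial_\tau\zeta^2 .
\end{align*}
Let $Y,Z,W$ be the integrals of $\zeta^2fD$, $\zeta^2g(q'-y)^2$, $\zeta^2gy^2$ against $V^+$. We obtain
\[
Y'+Z\le\frac Y{2t}+CL+C\sqrt{Z+W}.
\]
By \eqref{eq:sharp} and \eqref{eq:k2}, $W\le CL(Y/t+L)$. Therefore
\[
Y'+\frac Z2\le\frac{3Y}{4t}+CL .
\]
For fixed $\eta$ we already know that $Y=O(t)$. Integrating $(t^{-3/4}Y)'$ from $0$ gives $Y\le CLt$. It follows that $\int_0^TZ\le CLT$ and $W\le CL^2$. Since $q'^2\le2(q'-y)^2+2y^2$, the lemma follows.
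\end{proof}

\subsection{Removing the Parts of One Sign}
Fix $T_k\to0$ and write $\langle Q\rangle_k=T_k^{-1}\int_0^{T_k}\int Q\,dV\,dt$. Call $Q$ \emph{negligible} if $\langle1_K|Q|\rangle_k\to0$ for every $K$. For example, a quantity that is $O(t^{-1/2})$ and is supported where $D\ge c>0$ is negligible.

After passing to a subsequence, there are probability measures $\nu_x$ on $[0,4]$ such that $T_k^{-1}\int_0^{T_k}\psi(q)\,dt\to\int\psi\,d\nu_x$ weakly$^*$ in $L^\infty(\mu)$ for every continuous $\psi$. Put
\[
\chi^+(x)=\nu_x\{0\},\qquad\chi^-(x)=\nu_x\{4\}.
\]
Since $b\le2+D$, the function $\chi^\pm$ vanishes $\mu^\mp$-almost everywhere.

For small $\eta$ choose a smooth $\psi_\eta:[0,4]\to[0,1]$, equal to $1$ on $[0,\eta]$ and to $0$ on $[\sqrt\eta,4]$, with $|\psi_\eta'(q)|\le C/(qL)$. Then
\begin{equation}\label{eq:cut1}
\lim_{\eta\to0}\limsup_k\big\langle1_K\big(|\partial_\tau\psi_\eta(q)|+|\partial_\tau\psi_\eta(4-q)|\big)\big\rangle_k=0 .
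\end{equation}
Indeed, the first term is negligible on $V^-$. On $V^+$, Lemma \ref{lem:est} bounds its upper limit by $C(\int\nu_x[\eta,\sqrt\eta]\,d\mu)^{1/2}$, which tends to zero. The second term is symmetric.

\begin{lemma}\label{lem:pure}
The restrictions of $\sigma$ to $\{\chi^+>0\}$ and to $\{\chi^->0\}$ are divergence free in $\Omega$.
\end{lemma}

\begin{proof}
Suppose that $w\sigma$ is divergence free in $\Omega$, with $0\le w\le1$. Test with $(1-\psi_\eta(q))v$ and use \eqref{eq:cut1}. This shows that $w(1-\chi^+)\sigma$ is divergence free. Hence so is $(1-\chi^+)^j\sigma$ for every $j$, and we let $j\to\infty$. The case of $\chi^-$ is the same.
\end{proof}

These two restrictions are $\sigma_1$ and $-\sigma_2$ of Theorem \ref{thm:every}. \emph{From now on $V$ and $\mu$ are restricted to $\{\chi^+=\chi^-=0\}$.} Equation \eqref{eq:equil} and the estimates remain true, and in addition
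\begin{equation}\label{eq:cut2}
\lim_{\eta\to0}\limsup_k\big\langle\psi_\eta(q)+\psi_\eta(4-q)\big\rangle_k=0 .
\end{equation}
Above almost every $x$, each of $V^\pm$ now charges at most one pair $\pm\tau$. Otherwise $b=D(\tau)+D(\tau^\perp)$ would tend to zero in measure on a set of positive measure, contrary to \eqref{eq:cut2}.

\subsection{The Equation of the Lines}
The function $\kappa_t=\eps\,\partial_\tau\omega_t/2$ is odd in $\tau$, and
\begin{equation}\label{eq:curl}
2\eps\kappa_t=\tau^\perp\cdot(\partial_\tau E)\tau+\eps\,\partial_{\tau^\perp}D .
\end{equation}
By \eqref{eq:k1} it is bounded in $L^2_{\rm loc}(V)$. Let $\kappa$ be the weak limit of its averages over $(0,T_k)$, along a further subsequence. Put $n=\operatorname{sign}(\kappa)\tau^\perp$. On each of $V^\pm$, both $|\kappa|$ and $n$ are functions of $x$.

\begin{proposition}\label{prop:kinetic}
For $\psi\in C_c^\infty(\Omega\times S^1)$,
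\[
\int(\partial_\tau\psi+\kappa\,\partial_\theta\psi)\,dV^\pm=\frac12\int|\kappa|\,\big(\psi(x,-n)-\psi(x,n)\big)\,d\mu^\mp .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:k2}, $|\nabla D|$ is negligible. We claim that $\sqrt D\,|\partial_\tau E|$ is negligible too. By \eqref{eq:k1}, only the entry $\tau^\perp\cdot E\tau^\perp$ matters, and
\[
1+\eps\,\tau^\perp\cdot E\tau^\perp=2-b+D .
\]
Fix $c>0$. Where $b\le2-c$, use Lemma \ref{lem:est} with $\eta=1/2$. Where $b>2-c$, the gradient of this entry is at most $C\sqrt{(c+D)/t}$, which contributes at most $C\sqrt c$ in the limit. Letting $c\to0$ proves the claim.

Let $\xi=\tau$ on $V^+$ and $\xi=\tau^\perp$ on $V^-$. Let $\vartheta_t$ be the angle, modulo $\pi$, of the top eigenvector of $E$. Suppose that $b\ge c$ and that $D$ is small in terms of $c$. Then the eigenvalues of $E$ differ by $b+O(\sqrt D)$, and $e^{i\vartheta_t}=\pm\xi+O(\sqrt D)$. By \eqref{eq:curl},
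\[
\partial_\tau\vartheta_t=2\kappa_t/b+O\big(\sqrt D\,|\partial_\tau E|+|\nabla D|\big).
\]

Take $H\in C_c^\infty(0,4)$ and a smooth vector field $Y(x,\vartheta)$, compactly supported in $x\in\Omega$ and $\pi$-periodic in $\vartheta$. Test \eqref{eq:equil} with $H(q)Y(x,\vartheta_t)$, cut off where the eigenvalues of $E$ nearly coincide. This cutoff acts only where $D$ is bounded below, so its effect is negligible. We get
\begin{equation}\label{eq:frame}
\Big\langle\eps H(q)\,\tau\cdot\Big(\partial_\tau Y+\frac{2\kappa_t}b\partial_\vartheta Y\Big)+\eps\,\partial_\tau H(q)\;\tau\cdot Y\Big\rangle_k\to0,
\end{equation}
where $Y$ and its partial derivatives are evaluated at $(x,\arg\xi)$.

First take $H$ supported in $(0,2)$ and $Y=\psi(x,\xi)\xi^\perp$, with $\psi$ odd in $\xi$. The part on $V^-$ is negligible, so the averages of $H(b)\kappa_t/b$ tend weakly to zero on $V^+$. By symmetry the same holds on $V^-$. Recall that $b\le2+D$. By uniform approximation, the averages of $H_1(b)\kappa_t$ tend weakly to zero for every continuous $H_1$ with $H_1(0)=H_1(2)=0$.

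Next take $H(q)=1-\psi_\eta(q)-\psi_\eta(4-q)$, so that $H(q)=H(b)$. Apply the last remark to $H_1(b)=2H(b)/b-1+\psi_\eta(b)$. Then \eqref{eq:cut1}, \eqref{eq:cut2}, and \eqref{eq:frame} give
\[
\int\eps\,\tau\cdot(\partial_\tau Y+\kappa\,\partial_\vartheta Y)\,dV=0 .
\]
The choice $Y=\psi(x,\xi)\xi$ gives the formula for $V^+$ and odd $\psi$. For even $\psi$ both sides vanish. The formula for $V^-$ follows by symmetry.
\end{proof}

\subsection{Lines and Their Children}
We use Smirnov's theorem \cite{Sm} in the following form. If $m$ is a finite measure on $\R^d$ and $\xi$ is a Borel unit vector field with $\dv(\xi m)=0$, then there is a finite measure on the solutions $z:\R\to\R^d$ of $z'=\xi(z)$, invariant under time shifts, for which $z(0)$ has law $m$. This is \cite[Theorem 3.1 and Proposition 4.2]{PS}, averaged over a unit interval of shifts.

By Proposition \ref{prop:kinetic}, the boundary of the current $(\tau,\kappa)V^\pm$ is the difference of two mutually singular Radon measures. Embed $\Omega\times S^1$ in $\R^5$ by $(x,\tau)\mapsto\varrho(x)(1,x,\tau)$. Join the boundary points to the origin by radial segments, oriented so as to cancel the boundary. If the smooth function $\varrho>0$ decays fast enough at $A$ and at infinity, the result has finite mass and no boundary.

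Apply Smirnov's theorem to it. By Poincar\'e recurrence, almost every trajectory either splits into excursions from the origin, or avoids the origin and is recurrent. An excursion can contain a radial segment only at its beginning and at its end. Delete these segments and project to $\Omega$. We call the resulting signed curves, and the projections of the recurrent trajectories, \emph{lines}. They satisfy $\gamma'=\tau$ and $\theta'=\kappa$.

Let $\pi$ be the law of the excursion containing time $0$, divided by its duration, plus the law of the recurrent trajectories. Then $V$ is the $\pi$-integral of arclength on the lines, if the recurrent ones are given the weight $e^{-|\text{time}|}/2$. A recurrent line has infinite length in some compact subset of $\Omega$. We will exclude such lines in Lemma \ref{lem:length}.

Almost every other line has finite length. Each of its ends is either a loaded point or a \emph{free end} in $\Omega$. The free ends of the lines of sign $\pm$ are distributed as $|\kappa|\mu^\mp$, and a line leaves its free end $x$ in the direction $n(x)$. Disintegrating over $x$, we obtain a probability measure on the lines of that sign with a free end at $x$.

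Given a line $\Gamma$, integrate these probabilities for the opposite sign against $|\kappa|\,ds$ on $\Gamma$. This defines a measure $\T\delta_\Gamma$ on lines, which we call the \emph{children} of $\Gamma$. We extend $\T$ linearly to measures. A child leaves its \emph{parent} $\Gamma$ at its \emph{foot}, perpendicularly and toward the center of curvature.

\medskip
\noindent\textbf{Convention.} By discarding countably many null sets, we assume that every line has the properties proved for almost every line, and that almost every child of every line is a line. We also assume that each free end is an interior point of a parent line, at which $\theta'=\kappa\ne0$.

\begin{lemma}\label{lem:along}
Along almost every line the following hold in $\Omega$.
\begin{itemize}
\item[(i)] $\kappa\in L^2_{\rm loc}$, and $(u\circ\gamma)'=\eps\tau+\omega\tau^\perp$ with $\omega'=2\eps\kappa$.
\item[(ii)] At no point does $b$ tend to $0$ as $t\to0$.
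\end{itemize}
\end{lemma}

\begin{proof}
By Mazur's lemma there are averages $u^k$ of the $u_t$, over times tending to $0$, such that $e(u^k)\tau\to\eps\tau$ and $\partial_\tau\omega^k\to2\eps\kappa$ in $L^2_{\rm loc}(V)$. For a subsequence, both limits hold in $L^2_{\rm loc}$ along almost every line. Since $u^k\to u$ locally uniformly, this gives (i).

Let $\Psi_{\eta,k}$ be the average of $\psi_\eta(b)$ over $(0,T_k)$. By \eqref{eq:cut1}, \eqref{eq:cut2}, and Fatou's lemma, there is a sequence $\eta\to0$ along which
\[
\liminf_k\int\big(\Psi_{\eta,k}+|\partial_\tau\Psi_{\eta,k}|\big)\,ds\to0
\]
on every compact arc of almost every line. If $b\to0$ at a point of the arc, then $\Psi_{\eta,k}\to1$ at that point for every $\eta$. This is impossible.
\end{proof}

Thus each line has a \emph{Hencky constant}
\[
R(\gamma)=\omega-2\eps\theta\pmod{2\pi},
\]
which does not depend on its orientation.

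\section{The Curvature of a Line}\label{sec:curv}

\subsection{Where Two Lines Meet}
Say that the direction $\alpha$ at a point $x$ \emph{has data} $(\eps,\omega)$ if
\[
u(x+se^{i\alpha})=u(x)+s(\eps+i\omega)e^{i\alpha}+o(s)\qquad\text{as }s\downarrow0 .
\]
Lines are locally $C^{1,1/2}$ in $\Omega$. So by \eqref{eq:holder}, every half-tangent to a line at a point of $\Omega$ has the data of that line.

\begin{lemma}\label{lem:meet}
Let the directions $\alpha_j$ at $x$ have data $(\eps_j,\omega_j)$, for $j=1,2$, and let $\varphi=\alpha_2-\alpha_1\ge0$.
\begin{itemize}
\item[(i)] If $\eps_1\ne\eps_2$, then $\cos\varphi\le0$, and $\omega_1=\omega_2$ when $\cos\varphi=0$.
\item[(ii)] If $\eps_1=\eps_2=\eps$, then $\eps(\omega_2-\omega_1)\ge-2\varphi$.
\end{itemize}
Moreover, two lines, or two branches of one line, that meet in $\Omega$ have the same $\omega$ there. They are tangent if their signs agree and perpendicular otherwise.
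\end{lemma}

\begin{proof}
Put $k=(\omega_1-\omega_2)\sin\varphi$. Apply \eqref{eq:two} to the points $x+\lambda s_je^{i\alpha_j}$ and let $\lambda\to0$. This gives
\begin{equation}\label{eq:wedge}
\big|\eps_1s_1^2+\eps_2s_2^2-s_1s_2\big((\eps_1+\eps_2)\cos\varphi+k\big)\big|\le s_1^2+s_2^2-2s_1s_2\cos\varphi .
\end{equation}
For opposite signs, the limits $s_1/s_2\to0,\infty$ give $|k|\le-2\cos\varphi$, which is (i).

For (ii) assume $\eps=1$ and $u(x)=0$, and use polar coordinates at $x$. We have $u_r\le r$ and $u_r+\partial_\alpha u_\alpha=r\,e(u)_{\alpha\alpha}\ge-r$. Thus $u_\alpha+2r\alpha$ is nondecreasing in $\alpha$. Divide by $r$ and let $r\to0$.

For two lines of opposite signs, the last assertion follows from (i) if $x$ is interior to one of them. Suppose that two stretched lines cross transversally at an interior point of both. Then \eqref{eq:wedge} holds for $s_j$ of either sign, so $k=0$ and $\omega_1=\omega_2=\omega$. The map
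\[
B(y)=y-u(x+y)+u(x)+\omega y^\perp
\]
is monotone, and it is $o(|y|)$ on both tangent lines. Compare $y$ with the four points of these lines at distance $C|y|$ from $0$, with $C$ large. Monotonicity gives $B(y)=o(|y|)$ for all $y$. Hence $b=\dv e^{t\Delta}B(0)\to0$, contrary to Lemma \ref{lem:along}. So the lines are tangent, and their data agree. Compressed lines are symmetric. Finally, a line with a free end at $x$ is compared with the others through its parent.
\end{proof}

Lines of the same sign with different Hencky constants are therefore disjoint in $\Omega$. If $\Gamma$ has sign $\eps$, its child with foot $x$ has the constant
\begin{equation}\label{eq:child}
R(\Gamma)+4\eps\,\theta_\Gamma(x)+\pi .
\end{equation}
The image of $|\theta'|\,ds$ under $\theta$ has no atoms. So \emph{almost every child misses any given line of its own sign.} We will use this constantly.

Lines are also simple in $\Omega$. Indeed, $\omega$ would return to its value along a first loop, so this simple closed curve would have total turning zero.

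\begin{lemma}\label{lem:lens}
Almost every line has at most one free end.
\end{lemma}

\begin{proof}
Otherwise there are uncountably many lines with two free ends and distinct Hencky constants. We may suppose that they are stretched. Orient each such $\gamma$ and choose a real determination of $\theta$, so that $R(\gamma)$ is real.

Let $\Gamma$ be the parent at the initial point $x$. Let $\vartheta$ be the angle of the normal to $\Gamma$, with $\vartheta(x)=\theta_\gamma(x)$. On $\Gamma$ put
\begin{equation}\label{eq:RG}
R_\Gamma=\omega-2\vartheta=R(\gamma)-4(\vartheta-\vartheta(x)).
\end{equation}
Since $\gamma$ leaves toward the center of curvature, $R_\Gamma>R(\gamma)$ just to the left of $\gamma$, and $R_\Gamma<R(\gamma)$ just to the right. At the final point these inequalities are reversed.

For uncountably many $\gamma$ the inequalities hold on parent arcs of one fixed length. By separability, one such $\gamma$ is a $C^1$ limit of others $\tilde\gamma$, together with the determinations of $\theta$ and the parent arcs. Take $\tilde\gamma$ close to $\gamma$. The two are disjoint, say with $\tilde\gamma$ on the left.

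Near the initial points, picture both lines as nearly horizontal and their parents $\Gamma,\tilde\Gamma$ as nearly vertical. There are three possibilities:
\begin{itemize}
\item $\tilde\gamma$ meets $\Gamma$, to the left of $\gamma$;
\item $\gamma$ meets $\tilde\Gamma$, to the right of $\tilde\gamma$;
\item each initial point lies strictly ahead of the other parent, so that the parents meet at a height between those of the initial points.
\end{itemize}
By Lemma \ref{lem:meet}, each gives $R(\tilde\gamma)>R(\gamma)$. The final points give the opposite inequality, a contradiction.
\end{proof}

We call a line with one free end a \emph{ray}, and a line with both ends in $A$ a \emph{span}.

\subsection{Away from the Loaded Points}

\begin{proposition}\label{prop:upper}
Almost every child $\gamma$ of a line $\Gamma$, with foot $x$, satisfies
\[
|\kappa_\Gamma(x)|\,\ell(\gamma)\le1 .
\]
In particular $|\kappa|\le1/\dist(\cdot,A)$ along every line.
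\end{proposition}

\begin{proof}
Assume that $\gamma$ is stretched, and parametrize children from their feet. Fix a rational $l<\ell(\gamma)$. By separability, almost every such $\gamma$ is a limit in $H^2$, on an interval slightly longer than $[0,l]$, of children $\tilde\gamma$ of $\Gamma$ that are disjoint from it. By reflection, assume that they lie on its left. Let $h\to0$ be the distance between the feet. By \eqref{eq:RG},
\[
\Delta R:=R(\tilde\gamma)-R(\gamma)=4|\kappa_\Gamma(x)|h+o(h).
\]

For $s\in[s_0,l]$, with some $s_0=o(h)$, the normal to $\gamma$ at $s$ meets $\tilde\gamma$ at a nearby point
\[
\tilde\gamma(t(s))=\gamma(s)+w(s)\tau^\perp,\qquad w>0,\quad w(s_0)=h+o(h).
\]
Let $W=\max w$, and let $\varphi$ be the angle between the tangents. Then $t'\cos\varphi=1-\kappa w$, $w'=t'\sin\varphi$, and $\tilde\omega-\omega=\Delta R+2\varphi$. With $B(x)=x-u(x)$, write
\[
B(\tilde\gamma(t))-B(\gamma(s))=(y+\omega w)\tau+z\tau^\perp .
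\]
By \eqref{eq:two}, $0\le z\le2w$. Along a stretched line $B'=-\omega\tau^\perp$. So $z'=-(\tilde\omega-\omega)(1-\kappa w)-\kappa y$, and therefore
\begin{equation}\label{eq:strip}
(z+2w)'=\big(-\Delta R+2(\tan\varphi-\varphi)\big)(1-\kappa w)-\kappa y .
\end{equation}

We show that the terms with $\varphi$ and $y$ are $o(W)$ in $L^1$. Over a length $p$ both tangents turn by $o(\sqrt p)$, uniformly. Hence $|\varphi|\le CW/p+o(\sqrt p)$. Taking $p$ to be a large multiple of $W^{2/3}$ gives $\varphi^3=o(W)$.

Now let $p=W^{2/3}$ and $s\ge p$. The map $B(x)+\omega(s)x^\perp$ is monotone. From $\gamma(s)$ to $\gamma(s\pm p)$ it changes by $O(p^2)\tau+O(W)\tau^\perp$. From $\gamma(s)$ to $\tilde\gamma(t)$ it changes by $y\tau+z\tau^\perp$. Comparing $\tilde\gamma(t)$ with $\gamma(s\pm p)$ gives
\[
0\le\big(y+O(p^2)\big)\big(\mp p+O(p^2)\big)+O(W^2),
\]
so $y=O(W^{4/3})$. For $s<p$ we use $y=O(W^{3/4})$, from \eqref{eq:holder}, and $\int_0^p|\kappa|=O(W^{1/3})$. Thus $\int|\kappa y|=o(W)$.

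Integrating \eqref{eq:strip}, we find
\[
0\le2w(s)\le4h\big(1-|\kappa_\Gamma(x)|\,s\big)+o(h)+o(W).
\]
This gives first $W=O(h)$, and then $|\kappa_\Gamma(x)|\,l\le1$.
\end{proof}

\begin{lemma}\label{lem:length}
Let $d=\dist(x,A)>0$. The length of any line inside the disc $B(x,d/4)$ is at most $Cd$, with $C$ absolute. In particular, there are no recurrent lines.
\end{lemma}

\begin{proof}
Scale so that $d=1$, and subtract the rigid motion in \eqref{eq:holder} for $B(x,1)$. Ignore end pieces of the line of length $1/10$. We have $|\kappa|\le2$ in $B(x,1/2)$. So at any point $y\in B(x,1/3)$ of the line, for small $|h|$,
\[
u(y+h\tau)-u(y)=h(\eps\tau+\omega\tau^\perp)+O\big((1+|\omega|)h^2+|h|^{3/2}\big).
\]
It follows that $\omega$ is bounded, and then that it is a uniformly continuous function of $(y,\pm\tau)$. A simple curve of bounded curvature has nearly parallel tangents at nearby points. Recall also that $\omega-2\eps\theta$ is constant. Hence there is an absolute $\eta>0$ such that the continuous angle $\theta$ differs by less than $1/10$ at any two such points within distance $\eta$.

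Suppose that the line returned to its normal segment of half-length $\eta$ at a point $y\in B(x,1/4)$. The first return, closed up along the segment, would be a Jordan curve with two corners of opposite signs and total turning near $0$. This is impossible. So points of the line in $B(x,1/4)$ that are at least $1/10$ apart in arclength are at least $\eta/2$ apart in the plane. The bound follows.
\end{proof}

From now on rays are oriented from their loaded point to their free end. If $\pi_0$ is the restriction of $\pi$ to spans, then
\begin{equation}\label{eq:renewal}
\sigma=\sigma_1-\sigma_2+\int[\gamma]\,d\pi,\qquad\pi=\pi_0+\T\pi .
\end{equation}

\subsection{Near the Loaded Points}
Proposition \ref{prop:upper} still allows logarithmic spirals around a loaded point. We exclude them by following the torque. Let $\rho$ be one third of the least distance between loaded points.

\begin{lemma}\label{lem:load}
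A line starting at $a\in A$ has $|\kappa|\le1/\rho$ until it leaves $B(a,\rho/5)$.
\end{lemma}

\begin{proof}
Put $a=0$. In $B(0,\rho)$ the function $|x|^2$ is convex along every line, because
\[
(x\cdot\tau)'=1+\kappa\,x\cdot\tau^\perp\ge0 .
\]
A \emph{short arc} is an initial arc, of length $\ell\le\rho$, of a line starting at $0$. For a short arc ending at $x$, let $m=|x\wedge\tau|$ at that point, and let $W$ be the integral of the distance to $0$ along the arc. Then $m\le\ell$, and $W\le\frac23\ell|x|$ by convexity.

A child of a short arc is either itself a short arc, or is longer than $\rho$. In the second case $|\kappa|\le1/\rho$ at its foot. For a function $f$ of short arcs, let $\mathcal Sf$ be the integral of $f$ over the short children. We have $(x\wedge\tau)'=\kappa\,x\cdot\tau$, and $|x\cdot\tau|$ is the value of $m$ for a short child with foot $x$. Together with Proposition \ref{prop:upper}, this gives
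\[
m\le\mathcal Sm+W/\rho,\qquad\mathcal SW\le\tfrac23W,\qquad\mathcal S\ell\le\ell .
\]
By iteration, $m\le\mathcal S^k\ell+3W/\rho$.

Let $\pi_1$ be the restriction of $\pi$ to the rays that are short arcs, and let $\pi_{k+1}$ be the measure of the short children of $\pi_k$. By \eqref{eq:renewal} these measures decrease. Since $W>0$ and $\int W\,d\pi_k\to0$, they decrease to zero. So $\int\ell\,d\pi_k\to0$. A line has at most two maximal short arcs, and the $\pi$-integral of $\mathcal S^k\ell$ over them is at most $2\int\ell\,d\pi_k$. Thus $\mathcal S^k\ell\to0$ for the short arcs of almost every line, and
\begin{equation}\label{eq:torque}
m\le2\ell|x|/\rho .
\end{equation}

For $\ell\le\rho/4$, the tangent is therefore within $\pi/6$ of the outward radial direction. At $\ell=\rho/4$ the arc has left $B(0,\rho/5)$, and $|x|$ keeps increasing. So two short arcs ending at the same point of $B(0,\rho/5)$ cannot be perpendicular. Hence almost all children of a short arc in this disc are longer than $\rho$.
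\end{proof}

Every line is thus $C^{1,1}$ up to its ends. At a loaded point, its initial direction has data in the sense of Lemma \ref{lem:meet}.

\begin{lemma}\label{lem:bounds}
The lengths of the lines are bounded, and $\int_\gamma|\kappa|\,ds\le C\ell(\gamma)$, with constants depending only on $A$. The measure $\pi$ is finite.
\end{lemma}

\begin{proof}
Scale so that $A\subset B(0,1)$, and let $r\ge4$. By Lemma \ref{lem:length}, a line has length at most $Cr$ in the annulus $r/2\le|x|\le r$. So $x\cdot\tau\ge c_0r$ somewhere on each outward crossing of the annulus, with $c_0>0$ absolute. In the annulus, $(x\cdot\tau)'\ge1-|x|/(|x|-1)\ge-4/r$. Thus there is an $r_1$ such that $x\cdot\tau>0$ when a line first reaches any radius $r\ge r_1$.

Let $O=\{|x|>r_1\}$. Taking $r$ to be the maximal radius of a line, we see that a line meeting $O$ is a ray with its free end in $O$. By \eqref{eq:renewal} and Proposition \ref{prop:upper},
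\[
\mu(O)\le\int_{\{\text{free end in }O\}}\ell\,d\pi\le\mu(O).
\]
The first inequality is strict if such rays have positive measure, since they start in $A$. So the lines stay outside $O$. Summing Lemma \ref{lem:length} over dyadic annuli around the loaded points bounds their lengths.

Children longer than $\rho/5$ contribute at most $5\ell(\gamma)/\rho$ to the total curvature of $\gamma$. Consider a shorter child coming from $a$, and move $a$ to $0$. By \eqref{eq:torque}, at its foot $\gamma$ satisfies $|x\cdot\tau|\le4|x|^2/\rho$. The line makes boundedly many passes through $B(0,\rho)$ that reach $B(0,\rho/5)$. Let $r_0$ be the least value of $|x|$ on such a pass. The crossing argument above and the convexity of $|x|^2$ give $|x\cdot\tau|\ge c_0|x|$ where $|x|\ge2r_0$. So these feet lie where $|x|\le2r_0$ or $|x|\ge c_0\rho/4$. On both sets $\int ds/|x|$ is bounded, by Lemma \ref{lem:length}.

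The total curvature is therefore bounded. With Lemma \ref{lem:load} for lines shorter than $\rho/5$, it is at most $C\ell$. Finally, spans have length at least $\rho$, by the convexity of $|x-a|^2$. So \eqref{eq:renewal} shows that $\pi$ is finite.
\end{proof}

\section{The Geometry of Fans}\label{sec:fans}

\subsection{Set Up}
Take a large closed disc, and replace each loaded point by the circle of directions at that point. This gives a compact surface $\Sigma$. In this section all lines are lifted to its universal cover $\tilde\Sigma$. There every Jordan curve bounds a disc, so the Gauss--Bonnet formula applies.

Cut each circle of directions into five equal half-open arcs. A \emph{source} is a lift of one of these arcs. The \emph{label} $\alpha$ of a line starting in a source is its initial direction. By Lemma \ref{lem:meet}(i), all lines from one source have the same sign.

Let $\psi\in[0,\pi]$ be the angle between $\tau$ and $x-a$. Along a line, $d\psi\le|\kappa|\,ds-|d\arg(x-a)|$. So by Lemma \ref{lem:bounds}, lines have bounded length for a fixed Riemannian metric on $\Sigma$. Consequently the children of a line come from a bounded number of sources. Likewise, up to deck transformations, boundedly many pairs of sources have lines that meet. Both bounds depend only on $A$.

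When a line bounds a region, its \emph{inward} children are those which leave their feet toward the region. They occur exactly where the line turns inward.

\begin{lemma}\label{lem:bigon}
Two lines of opposite signs meet at most once in $\tilde\Sigma$.
\end{lemma}

\begin{proof}
Otherwise arcs of two lines $\gamma,\Gamma$ bound a disc. Since $\omega$ returns to its value around the boundary, the two arcs have the same net inward turning. The exterior angles are $\pm\pi/2$, so this turning is at least $\pi/2$.

For a two-sided disc with one side on $\gamma$, let $k\ge\pi/2$ be the integral of the positive part of the inward curvature of that side. Choose a disc for which $k$ is less than $5/4$ of the infimum. Take an inward child of $\gamma$ which misses the other side, and whose foot divides $k$ into two parts less than $3k/5$. The child reaches $\partial\tilde\Sigma$, so it leaves the disc through $\gamma$. It cuts off a two-sided disc for which $k$ is below the infimum.
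\end{proof}

\subsection{Triangles}
Let $\gamma_1,\gamma_2$ be lines from the same source, disjoint except possibly at their initial point. Suppose that both meet a line $\Gamma$ of the opposite sign, and cut them off there. By Lemma \ref{lem:bigon} they bound a \emph{triangle} with \emph{base} on $\Gamma$. Number them so that $\gamma_2$ is on the left, and let $\varphi=\alpha_2-\alpha_1\in[0,\pi/2)$. Put
\[
f(s)=\theta_1(s)-\alpha_1,\qquad g(t)=\theta_2(t)-\alpha_2 .
\]
A \emph{rung} is an arc of a child of one side that crosses the triangle to the other side. It determines a pair $(s,t)$ of arclengths.

\begin{lemma}\label{lem:triangle}
In a triangle the following hold.
\begin{itemize}
\item[(i)] Both interior angles at the base are $\pi/2$.
\item[(ii)] There is a monotone path from $(0,0)$ to $(\ell_1,\ell_2)$ on which $f(s)=g(t)$. It consists of these two points, limits of pairs given by rungs, and straight segments on which $f$ and $g$ are constant.
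\item[(iii)] The base turns monotonically inward, by a total of $\varphi$. Almost every child of the base comes from the given source. Its label is $\alpha_1$ plus the turning of the base up to its foot.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Theta=f(\ell_1)-g(\ell_2)$ be the net inward turning of the two sides, and $\Theta_\Gamma$ that of the base. Let $e_1,e_2=\pm\pi/2$ be the exterior angles at the base, and $\omega_1,\omega_2$ the initial rotations of the sides. The Gauss--Bonnet formula and Lemma \ref{lem:along} give
\[
\Theta+\Theta_\Gamma=\varphi+\pi-e_1-e_2,\qquad2\Theta-2\Theta_\Gamma=\eps(\omega_2-\omega_1).
\]
Therefore
\begin{equation}\label{eq:theta}
\Theta=\Theta_0+\frac{\pi-e_1-e_2}2,\qquad\Theta_0=\frac{\eps(\omega_2-\omega_1)+2\varphi}4\ge0,
\end{equation}
where the inequality is Lemma \ref{lem:meet}(ii).

Almost every inward child of a side misses $\Gamma$. It cannot meet that side again, and it has the wrong sign for the source. So it gives a rung. Choose countably many disjoint rungs whose feet are dense in the supports of $(df)_+$ and $(dg)_-$. Their pairs are ordered. By \eqref{eq:theta} for the smaller triangles, $f(s)-g(t)=\Theta_0$ at each of them.

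Take the closure of these pairs, add $(0,0)$ and $(\ell_1,\ell_2)$, and bridge the gaps by segments. On a gap $f$ is nonincreasing and $g$ is nondecreasing. Since $f-g$ starts at $0$, we get $\Theta\le0$. Now \eqref{eq:theta} forces $\Theta=\Theta_0=0$ and $e_1=e_2=\pi/2$. This proves (i) and (ii), and shows that $\Theta_\Gamma=\varphi$.

Almost every inward child of the base misses both sides and cannot meet the base again. So it comes from the source, with a label in $[\alpha_1,\alpha_2]$. Applying the identity $\Theta_\Gamma=\varphi$ to the triangle between $\gamma_1$ and this child gives the formula for its label. By \eqref{eq:child}, children with different labels are disjoint, so their labels are ordered like their feet. Hence the positive part of the inward curvature of the base has integral at most $\varphi$. As the net turning is $\varphi$, the negative part vanishes.
\end{proof}

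Consider an initial arc of a line from $a$, with label $\alpha$ and total curvature $v_*$. For $0\le v\le v_*$, let $s(v)$ be the largest arclength at which $\int|\kappa|\,ds$ equals $v$. Let $\vartheta(v)=\theta(s(v))-\alpha$. The jumps of $s$, including $s(0)$, are the straight pieces, and the arc is recovered from
\begin{equation}\label{eq:X}
\gamma(s(v))=a+\int_{[0,v]}e^{i(\alpha+\vartheta)}\,ds .
\end{equation}
Define the Volterra operator $(\mathcal Vs)(v)=\int_0^vs\,d\vartheta$.

\begin{proposition}\label{prop:flow}
The two sides of a triangle, and almost all children of its base, have the same $v_*$ and $\vartheta$. The one with label $\alpha$ has
\begin{equation}\label{eq:flow}
s_\alpha=e^{-(\alpha-\alpha_1)\mathcal V}s_{\alpha_1}.
\end{equation}
The radius of curvature of the base at the corresponding point is $s_\alpha(v_*)$.
\end{proposition}

\begin{proof}
The first assertion follows from Lemma \ref{lem:triangle}(ii). Along the path in that lemma write
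\[
\gamma_2(t)-\gamma_1(s)=e^{i\theta_1}(h+iw).
\]
The base and the rungs are convex arcs that turn by $\varphi$ and start perpendicularly to $\gamma_1$. So $|h|\le w\tan\varphi$ at their pairs. The inequality passes to limits, and to the segments by linearity. Since $\theta_2=\theta_1+\varphi$,
\[
dh=\cos\varphi\,dt-ds+w\,d\theta_1,\qquad dw=\sin\varphi\,dt-h\,d\theta_1 .
\]
For small $\varphi$, Lemma \ref{lem:bounds} gives successively
\[
w=\varphi t+O(\varphi^2),\qquad h=O(\varphi^2),\qquad t=s-\varphi\int s\,d\theta_1+O(\varphi^2).
\]
Thus $s_{\alpha_2}=(I-\varphi\mathcal V)s_{\alpha_1}+O(\varphi^2)$ uniformly, and the base has length $\varphi\,s_{\alpha_1}(v_*)+O(\varphi^2)$. Now subdivide an arbitrary triangle by children of its base, and let the mesh of their labels tend to zero.
\end{proof}

\noindent\textbf{Remark} If $\vartheta(v)=v$, then $e^{-\alpha\mathcal V}1=J_0(2\sqrt{\alpha v})$. This is how Bessel functions enter the classical solutions.

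\begin{proof}[Proof of Theorem \ref{thm:every}]
Suppose that the children of a line $\Gamma$ from a source $S$ have positive measure. Almost any two of them form a triangle with base on $\Gamma$. So their feet fill one convex arc, which we call the \emph{$S$-arc} of $\Gamma$, and almost every child on this arc comes from $S$. By Proposition \ref{prop:flow}, the radius of curvature there is the length of the child. It is an entire function of the label, and hence of $\theta_\Gamma$. There are boundedly many such arcs, and $\Gamma$ is straight outside them. The remaining assertions are \eqref{eq:renewal} and Lemmas \ref{lem:pure}, \ref{lem:meet}, \ref{lem:lens}, \ref{lem:load}, and \ref{lem:bounds}.
\end{proof}

\subsection{Quadrilaterals}
Each line rests on finitely many families of children. These rest on further families, and so on without end. We now show that the same families keep recurring.

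The \emph{word} of an initial arc is the ordered list of its curved arcs, each recorded by its source and its oriented interval of labels. The word determines $\vartheta$. Call two initial arcs from the same source \emph{parallel} if they have the same word and the same function $e^{\alpha\mathcal V}s$. This is an equivalence relation. It is preserved when both arcs are cut at corresponding points of a curved arc.

\emph{The two sides of a triangle are parallel.} In view of \eqref{eq:flow}, only the words need checking. Almost any two inward children of one side from a source $S'$ cross the other side, and form a triangle with base on it. So an inward curved arc of either side reappears on the other, with the same source and labels. The order is preserved because the rungs are disjoint. Since $\vartheta$ is the same, these arcs account for all the curvature of both sides.

\begin{lemma}\label{lem:last}
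For almost every ray $\Gamma$, each child $\gamma$ of $\Gamma$ ends with an $S'$-arc, where $S'$ is the source of $\Gamma$. The final label of this arc is the label of $\Gamma$.
\end{lemma}

\begin{proof}
Almost every ray is an interior member of a family of children as in Proposition \ref{prop:flow}. Its neighbors approach it from both sides. Those on the side of $\gamma$ cross $\gamma$ just before its foot. Such a neighbor and $\Gamma$ form a triangle whose base is a final arc of $\gamma$. Apply Lemma \ref{lem:triangle}(iii).
\end{proof}

The \emph{type} of a child $\gamma$ of a ray consists of its source $S$, the source $S'$ of its parent, and the direction in which its last arc turns. Up to deck transformations, the number of types is bounded in terms of $A$.

\begin{proposition}\label{prop:type}
Let $\gamma_1,\gamma_2$ be children of rays $\Gamma_1,\Gamma_2$, of the same type. Assume that $R(\gamma_1)\ne R(\gamma_2)$ and $R(\Gamma_1)\ne R(\Gamma_2)$. Then $\gamma_1$ and $\gamma_2$ become parallel when they are cut at suitable interior points of their last arcs.
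\end{proposition}

\begin{proof}
Cut $\Gamma_j$ at the foot $x_j$ of $\gamma_j$. Then $\Gamma_j$ ends with an $S$-arc, and $\gamma_j$ ends with an $S'$-arc. If $\gamma_2$ meets $\Gamma_1$, then an initial arc of $\gamma_2$ is parallel to $\gamma_1$, and we are done. The same holds if $\gamma_1$ meets $\Gamma_2$.

Otherwise the two paths $\gamma_j\cup\Gamma_j$ from $S$ to $S'$ bound a quadrilateral $Q$. Let $\varphi$ and $\varphi'$ be its angles at $S$ and $S'$. Both paths turn the same way at their corners. So one corner of $Q$, say $x_2$, is convex, and the other is reflex. The last arcs of $\gamma_2,\Gamma_2$ turn inward, and those of $\gamma_1,\Gamma_1$ turn outward. Let $\Theta$ be the net inward turning of $\gamma_1$ and $\gamma_2$ together, and $\Theta'$ that of $\Gamma_1$ and $\Gamma_2$. By the Gauss--Bonnet formula,
\begin{equation}\label{eq:quad}
\Theta+\Theta'=\varphi+\varphi' .
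\end{equation}

\noindent\textbf{Case 1} A set of positive measure of children of the last arc of $\gamma_2$ meet $\gamma_1$. Almost each of them forms a triangle with $\Gamma_1$, with base on $\gamma_1$. So it meets $\gamma_1$ inside the $S'$-arc. It is also the base of a triangle with sides on $\gamma_1,\gamma_2$, and the conclusion follows.

\medskip
\noindent\textbf{Case 2} A set of positive measure of children of the last arc of $\Gamma_2$ meet $\Gamma_1$. Almost each of them is parallel to $\gamma_2$ and has an initial arc parallel to $\gamma_1$. Again the conclusion follows.

\medskip
\noindent\textbf{Case 3} Neither happens. Then almost every child of the last arc of $\gamma_2$ stays in $Q$. The labels of these children lie in an interval of length $\varphi'$, so this arc turns by at most $\varphi'$.

The other inward children of $\gamma_1$ and $\gamma_2$ come from neither $S$ nor $S'$. So almost all of them cross $Q$ between $\gamma_1$ and $\gamma_2$. Almost none of these rungs meets a last arc. Indeed, two such rungs from a source $S''\ne S'$ would make part of that arc an $S''$-arc, by Lemma \ref{lem:triangle}(iii).

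Up to any rung, the net inward turning of $\gamma_1$ and $\gamma_2$ is zero, by Lemma \ref{lem:triangle}(ii). Beyond all the rungs, the only inward turning is on the last arc of $\gamma_2$, while the last arc of $\gamma_1$ turns strictly outward. Hence $\Theta<\varphi'$. In the same way $\Theta'<\varphi$. This contradicts \eqref{eq:quad}, so Case 3 does not occur.
\end{proof}

\section{A Finite Minimizer}\label{sec:finite}

\subsection{Choosing the Springs}

\begin{proposition}\label{prop:select}
There is a minimizer which is the sum of straight springs between loaded points and of $\int[\gamma]\,d\pi'$, where $\pi'$ is a finite measure on lines with $\pi'=\pi_0'+\T\pi'$, and $\pi_0'$ is carried by finitely many spans. The straight springs and these spans number at most $2N-3$ together.
\end{proposition}

\begin{proof}
Iterating \eqref{eq:renewal} gives
\[
\pi=\int\Pi_\gamma\,d\pi_0(\gamma)+\pi_\infty,\qquad\Pi_\gamma=\sum_{k\ge0}\T^k\delta_\gamma,\qquad\pi_\infty=\lim_k\T^k\pi=\T\pi_\infty .
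\]
The total length $W_\gamma=\int\ell\,d\Pi_\gamma$ is finite for $\pi_0$-almost every $\gamma$. Integrate \eqref{eq:spring} against $\Pi_\gamma$. The integrals converge by Lemma \ref{lem:bounds}, and the curvature term of each line cancels the terms at the free ends of its children. So $\Pi_\gamma$ defines a truss for an equilibrium system $\mathbf F_\gamma$ on $A$. Likewise $\pi_\infty$ defines a truss for a system $\mathbf F_\infty$, with total length $W_\infty$.

A positive semidefinite truss for forces on $A$ can be replaced by finitely many stretched straight springs joining points of $A$, with the same load and the same mass. This is \cite[Theorem 1.1 and its proof, Theorems 2.1 and 2.2]{BMMS}. Apply it to $\sigma_1$ and $\sigma_2$. Add the loads and lengths of the resulting stretched and compressed springs to the list of pairs $(\mathbf F_\gamma,W_\gamma)$.

Now $(\mathbf F-\mathbf F_\infty,\M(\sigma)-W_\infty)$ is an integral of these pairs against a positive measure. In finite dimensions, an integral lies in the convex cone generated by the values of the integrand. (Otherwise separation puts the integrand in a hyperplane almost everywhere, and one inducts on the dimension.) So it is a finite sum $\sum c_k(\mathbf F_{\gamma_k},W_{\gamma_k})$ with $c_k\ge0$.

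Minimize $\sum c_kW_{\gamma_k}$ subject to $\sum c_k\mathbf F_{\gamma_k}=\mathbf F-\mathbf F_\infty$ and $c_k\ge0$. This linear program has $2N-3$ equations, so it has a solution with at most $2N-3$ nonzero $c_k$. Let $\pi'$ be $\pi_\infty$ plus the sum of $c_k\Pi_{\gamma_k}$ over the chosen spans. With the chosen straight springs, it gives a truss for $\mathbf F$ of mass at most $\M(\sigma)$.
\end{proof}

\subsection{The Forces in the Fans}
We sort the rays of $\pi'$ into boundedly many families.

The children of one curved arc of one of the chosen spans form a family. They are parallel, and their labels have constant density on an interval.

The children of rays of one type $c$ also form a family. The conclusion of Proposition \ref{prop:type} is an equivalence relation, and it holds for almost every pair in this family. So almost all members have the same word, apart from the final label. They also have the same function $e^{\alpha\mathcal V}s$, as far as each of them extends. Indeed, the functions agree on the beginning of the last arc, and they are analytic on that arc.

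For the family of type $c$, let $m_c(\alpha,\beta)$ be the joint density of the label $\alpha$ and the final label $\beta$. By Lemma \ref{lem:last}, $\beta$ is the label of the parent. The density exists because $|\kappa|\,ds=|d\alpha|$ on each curved arc, and the parent is itself a child. It is integrable because $\pi'$ is finite.

\begin{proposition}\label{prop:density}
The labels can be divided into boundedly many intervals so that, on each product of two of them, every $m_c$ agrees almost everywhere with an entire function.
\end{proposition}

\begin{proof}
A ray with label $\beta$ produces children with density one on the label interval $J$ of each of its curved arcs. On its last arc it does so only up to its own final label $\beta'$. The type of these children is determined by the family of the ray and by the arc. So $m_c(\alpha,\beta)$ is a sum of boundedly many terms of the forms
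\[
\text{const}\cdot1_J(\alpha)1_I(\beta),\quad
1_J(\alpha)\int m_{c'}(\beta,\beta')\,d\beta',\quad
1_J(\alpha)\int_{\pm(\beta'-\alpha)>0}m_{c'}(\beta,\beta')\,d\beta',
\]
with fixed intervals $I,J$.

Divide the labels at the endpoints of these intervals and of the sources. On each open rectangle, in the sense of distributions, two things hold. First, $\partial_1m_c(\alpha,\beta)$ is a sum of terms $\pm m_{c'}(\beta,\alpha)$. Second, for $k\ge1$, $\partial_2^km_c(\alpha,\beta)$ is a sum of integrals of $\partial_1^km_{c'}(\beta,\beta')$ in $\beta'$.

Let $n_k$ be the largest $L^1$ norm, over all types and rectangles, of a derivative of order $k$. By the first fact, a derivative of order $k$ that contains $\partial_1$ has norm at most $Cn_{k-1}$. By the second, so does $\partial_2^k$. Hence $n_k\le C^kn_0$. By the Sobolev inequality, the derivatives of order $k$ are uniformly bounded by $C^{k+1}$, with a larger $C$. So on each rectangle the Taylor series of $m_c$ converges everywhere and represents it.
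\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the minimizer of Proposition \ref{prop:select}. Its straight springs and spans are the $\gamma_k$, and they have the stated form by Theorem \ref{thm:every}. It remains to see that each family of rays is a sum of boundedly many fans.

In one family, $\vartheta$ is piecewise linear and $s_\alpha=e^{-\alpha\mathcal V}s_0$, where $s_0$ is entire on each of the finitely many $v$-intervals. The operator $\mathcal V$ acts on such piecewise entire functions, and it is bounded for the supremum norm over large complex discs. So $s_\alpha(v)$ is entire in $(\alpha,v)$ on each piece. Its jumps do not depend on $\alpha$, since $\mathcal Vs$ is continuous.

Use $p=v$ as the parameter on the curved pieces, and arclength on the straight ones. Then \eqref{eq:X} gives a position $X(\alpha,p)$ which is entire on each piece. Differentiating \eqref{eq:X} gives $\partial_\alpha X=s\,\tau^\perp$, where $s$ is the arclength from $a$.

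The force $f(\alpha,p)$ is the density of the rays with label $\alpha$ that extend beyond $p$. It is constant for the children of a span. For a type $c$, it is $\int m_c(\alpha,\beta)\,d\beta$ before the last arc, and on the last arc it is the integral over the labels $\beta$ not yet passed. By Proposition \ref{prop:density}, $f$ is entire on each of boundedly many rectangles.

Discard the rectangles on which $f$ vanishes identically. Since $f$ is nonincreasing along each curve, the remaining ones form an initial part of it. On them $f>0$ almost everywhere, so almost every $X(\alpha,p)$ lies on an actual ray. By continuity, $|\partial_\alpha X|\ge|X-a|$. Also $|\partial_pX|=1$ on straight pieces, and $|\partial_pX|\ge\dist(X,A)$ on curved ones, by Proposition \ref{prop:upper}. So these rectangles are patches, and those over one interval of labels form a fan centered at $a$.

Finally, outside $A$ and the image of the boundary of its rectangle, the map $X$ of a patch is a finite analytic covering over each component. So the patch has an analytic density there. This proves the last assertion.
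\end{proof}

\section{Conclusion}
For finitely many point forces in the whole plane, the classical search among finite layouts of springs, fans, and Hencky--Prandtl nets loses nothing. At most $2N-3$ concentrated springs are needed, which is the number of bars in a statically determinate truss on the loaded points. Our bound on the number of fans depends on the positions of those points and is not explicit, and we do not give an algorithm for finding the layout. The proof uses planar topology throughout, and it does not cover distributed loads, restricted design regions, or higher dimensions.

\section{Bibliography}
\begingroup
\renewcommand{\section}[2]{}
\endgroup
\end{document}
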